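# Minimax Estimation of a Normal Mean Restricted to a Convex Set with Unknown Covariance Matrix

Claude

*Autonomous unpublished manuscript*

We study estimation of a $p$-variate normal mean lying in a closed convex set with nonempty interior. The covariance matrix $\Sigma$ is completely unknown, and a Wishart matrix with $m\ge p$ degrees of freedom is observed. For a family of data-based quadratic losses under which the unrestricted estimator has finite risk, the generalized Bayes estimator against the uniform prior on the set times $(\det\Sigma)^{-\beta}$ is shown to be minimax if $\beta\ge p$. For cones other than the whole space this bound cannot be lowered. Kubokawa's (2004) class of minimax estimators of a nonnegative mean with unknown variance is recovered as a special case. Under the Mahalanobis loss with $p\ge2$, the restricted maximum likelihood estimator is minimax for all such sets if and only if $m\ge p+1$. The posterior means with sufficiently large $\beta$ have this property if and only if $m\ge p+2$, and $\beta\ge 11p+2$ is enough when $m\ge3p$.

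*Key words and phrases:* Convex restriction, data-based loss, decision theory, generalized Bayes estimator, maximum likelihood estimator, minimaxity, unknown covariance matrix.

## 1. Introduction

Katz (1961) found that the uniform prior on a half-line gives a minimax estimator of a normal mean with known variance. Hartigan (2004) showed that, when the covariance matrix is the identity, the uniform prior on any convex set gives an estimator at least as good as the unrestricted one. Tsukuma and Kubokawa (2008) studied minimaxity on polyhedral cones in that model.

For unknown variance, Kubokawa (2004, Theorem 3.2) obtained a class of minimax estimators of a single nonnegative mean. It contains the maximum likelihood estimator and the generalized Bayes estimator against $\mathrm d\theta\,\mathrm d\sigma^2/\sigma^2$. Jafari Jozani, Marchand and Strawderman (2012) extended this to other losses, other powers of $\sigma$ in the prior, and spherical densities $f$ with $f'<0$ and $tf'(t)/f(t)$ decreasing. Their results also concern one mean on a half-line.

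Here we extend Kubokawa's theorem to any dimension, a general convex restriction and a completely unknown covariance matrix. Let
$$X\sim\mathcal N_p(\theta,\Sigma)\quad\text{and}\quad S\sim\mathcal W_p(m,\Sigma),\qquad m\ge p,$$
be independent, where $\Sigma$ is positive definite and $\theta\in C$. Throughout, $C\neq\mathbb R^p$ is a closed convex set with nonempty interior. Two kinds of loss are treated.

**[1] Data-based loss.** For $j\ge0$ such that $n:=m+2j>p+1$,
$$L_j=(\det S/\det\Sigma)^j\,(\delta-\theta)'S^{-1}(\delta-\theta).\tag{1.1}$$
The condition on $n$ says that $X$ has finite risk. Losses involving $S$ were used in covariance estimation by Efron and Morris (1976).

**[2] Mahalanobis loss.**
$$L=(\delta-\theta)'\Sigma^{-1}(\delta-\theta).\tag{1.2}$$

The risks are denoted by $R_j(\delta)$ and $R(\delta)$. For $p=1$, both $L_1$ and $L$ equal Kubokawa's loss $(\delta-\theta)^2/\sigma^2$.

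For $N>p+2$, consider the estimator
$$\delta_N=\int_Cu\,D^{-N/2}\mathrm du\Big/\int_CD^{-N/2}\mathrm du,\qquad D=1+(u-X)'S^{-1}(u-X).\tag{1.3}$$
Let $\pi_\beta$ be the prior $I(\theta\in C)(\det\Sigma)^{-\beta}\mathrm d\theta\,\mathrm d\Sigma$. Integrating out $\Sigma$ shows that $\delta_N$ is generalized Bayes against $\pi_\beta$ under $L_j$ when $N=n+2\beta-p$. It is the posterior mean when $N=m+2\beta-p$. The restricted maximum likelihood estimator minimizes $D$ over $C$ and is denoted by $\delta_\infty$.

Section 2 gives the basic identities. In Section 3 we derive an exact formula for the $L_j$-risk of $\delta_N$. It shows that $\beta\ge p$ is sufficient for minimaxity for every $C$, and necessary for every cone. We also give a class of minimax estimators for half-spaces, whose case $p=j=1$ is Kubokawa's theorem. These risk comparisons remain valid under spherical symmetry without any condition on the shape of the density.

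Section 4 treats the loss $L$. There even $\delta_\infty$ can be worse than $X$, because it projects in an estimated metric. We determine exactly for which $m$ the estimator $\delta_\infty$, and $\delta_N$ with large $N$, is minimax for all $C$. To our knowledge, no such dominance results for general convex sets have been available when $\Sigma$ is completely unknown.

The results under $L$ have two limitations when $p\ge2$. The posterior mean $\delta_N$ is not claimed to be the Bayes rule for $L$. Also, the smallest value of $N$ giving minimaxity is not determined, and our sufficient bound is explicit only for $m\ge2p+1$.

## 2. Minimaxity and Basic Identities

### 2.1. Minimaxity of the unrestricted estimator

We first record a fact of the type established by Kubokawa (2004) and Marchand and Strawderman (2012).

**Proposition 2.1.** *Under each of the losses (1.1) and (1.2), $X$ has constant risk and is minimax on the restricted parameter space.*

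**Proof.** Write the loss as $(\delta-\theta)'Q(\delta-\theta)$ with $Q=Q(S,\Sigma)$. The risk $R_*=\operatorname{tr}(E[Q]\Sigma)$ of $X$ is constant by invariance.

Fix $\Sigma=\sigma^2I$ and let $\theta$ be uniform on a cube of side $l$ contained in $C$. Since $S$ is independent of $(\theta,X)$, the Bayes rule is $E[\theta\mid X]$. Its Bayes risk is $r(l/\sigma)R_*$, where $r(k)$ is the Bayes risk for $\mathcal N(\mu,1)$ with $\mu$ uniform on $(0,k)$. By the argument of Girshick and Savage (1951), $r(k)\to1$ as $k\to\infty$; see the proof of Theorem 2.1 of Kubokawa (2004). Letting $\sigma\to0$ gives the result. ∎

Thus an estimator is minimax exactly when its risk nowhere exceeds that of $X$.

### 2.2. Inequalities for the truncated $t$-distribution

Fix $(X,S)=(x,S)$, and write
$$v\cdot w=v'S^{-1}w,\qquad \|v\|^2=v\cdot v.$$
Let $\langle F\rangle$ be the mean of $F(u)$ under the density proportional to $D^{-N/2}$ on $C$. With $\delta=\delta_N$, put
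$$z=u-x,\qquad g=\langle z\rangle=\delta-x,\qquad g_\infty=\delta_\infty-x,\qquad G=1+\|g\|^2,$$
$$\ell_v(u)=1+(v-x)\cdot z,\qquad\psi=\ell_\delta=1+g\cdot z,\qquad \nu=N-p-1,\qquad\varepsilon=\frac p{N-2}.$$
Note that $D=1+\|z\|^2$, $(u-v)\cdot z=D-\ell_v$ and $\langle\ell_v\rangle=\psi(v)$.

For $v\in C$ and a polynomial $F$ of degree less than $N-p$, define
$$T_v(F)=\frac{\int_C\operatorname{div}\{(u-v)FD^{-N/2}\}\mathrm du}{\int_CD^{-N/2}\mathrm du}=\Big\langle pF+(u-v)'\nabla F-NF\,\frac{(u-v)\cdot z}D\Big\rangle.\tag{2.1}$$
Part (a) of the next lemma is Hartigan's (2004) use of the divergence theorem. The additional ingredient needed for unknown $\Sigma$ is the multiplier $\psi$.

**Lemma 2.1.** *Let $N>p+2$ and $v\in C$.*

(a) *If $F\ge0$ on $C$, then $T_v(F)\ge0$. Equality holds if $C$ is a cone with vertex $v$. The inequality is strict if $v$ is an interior point and $F>0$ on $C$.*

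(b) *The following identities hold:*
$$T_v(D)=(N-2)\{\psi(v)-(1-\varepsilon)\langle D\rangle\},\tag{2.2}$$
$$T_\delta(\ell_v)=T_v(\psi)+\nu\,g\cdot(\delta-v).\tag{2.3}$$

(c) *Everywhere on $C$,*
$$\psi\ge(1-\varepsilon)\langle D\rangle>0,\qquad D\ge(1-\varepsilon)\psi\ge(1-\varepsilon)^2\langle D\rangle.\tag{2.4}$$
*Moreover,*
$$G\le\langle D\rangle\le\frac{1+\|g_\infty\|^2}{(1-\varepsilon)^2},\qquad\|\delta_N-\delta_\infty\|^2\le\langle\|u-\delta_\infty\|^2\rangle\le\varepsilon\langle D\rangle.\tag{2.5}$$

**Proof.** (a) Apply the divergence theorem to the intersection of $C$ with a ball of radius $t$. The flux through the sphere is $O(t^{p+\deg F-N})$, which tends to zero. So the numerator in (2.1) is the integral over $\partial C$ of $(u-v)'\eta(u)FD^{-N/2}$, where $\eta$ is the outer unit normal. By convexity, $(u-v)'\eta(u)\ge0$. This factor is zero for a cone with vertex $v$ and positive for interior $v$.

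(b) From (2.1),
$$T_v(D)=p\langle D\rangle-(N-2)\langle(u-v)\cdot z\rangle,\tag{2.6}$$
which is (2.2). For $w\in C$, (2.1) also gives
$$T_v(\ell_w)+\nu\,g\cdot(w-x)=p-N-(v-x)\cdot(w-x)+N\langle\ell_v\ell_w/D\rangle .$$
The right side is symmetric in $v$ and $w$. Taking $w=\delta$ yields (2.3).

(c) The first inequality of (2.4) follows from (a) and (2.2). The others follow from it, since $\psi^2\le GD$ by the Cauchy–Schwarz inequality and $G\le\langle D\rangle$. Evaluating (2.4) at $u=\delta_\infty$ gives the first part of (2.5).

Since $\delta_\infty$ is a projection, $(u-\delta_\infty)\cdot g_\infty\ge0$ on $C$. Hence $\|u-\delta_\infty\|^2\le(u-\delta_\infty)\cdot z$. The second part of (2.5) now follows from (a) and (2.6) with $v=\delta_\infty$. ∎

### 2.3. A conditional identity

Let $y=X-\theta$ and $W=S+yy'$, and put
$$\omega=1-y'W^{-1}y=\det S/\det W=(1+\|y\|^2)^{-1}.$$
Given $W$, the vector $y$ has density proportional to $\omega^{(m-p-1)/2}$ on the ellipsoid $\{\omega>0\}$. Let $E_n$ denote expectation under the density proportional to $\omega^{(n-p-1)/2}$ on this ellipsoid. Then, for a constant $c_j>0$,
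$$E[(\det S/\det\Sigma)^jF\mid W]=c_j(\det W/\det\Sigma)^jE_n[F].\tag{2.7}$$
Derivatives in $y$ are taken with $W$ and $\theta$ fixed, so that $x=\theta+y$ and $S=W-yy'$.

Integration by parts on spheres is a standard tool in shrinkage estimation (see Fourdrinier, Strawderman and Wells (2018)). We use it in the following form.

**Lemma 2.2.** *Let $n>p+1$. Let $h$ be a locally Lipschitz vector field on $\{\omega>0\}$ with $|y\cdot h|\le c/\omega$ and $\operatorname{div}_yh\le c/\omega$ for a constant $c$. Then $\operatorname{div}_yh$ is integrable and*
$$E_n[\operatorname{div}_yh-(n-p-1)\,y\cdot h]=0.$$

**Proof.** Let $\chi_k(\omega)=\min\{1,(k\omega-1)_+\}$. Since $\nabla_y\log\omega=-2S^{-1}y$, integration by parts gives
$$E_n[\chi_k\{\operatorname{div}_yh-(n-p-1)\,y\cdot h\}]=2E_n[\omega\chi_k'\;y\cdot h].$$
We have $|\omega\chi_k'|\le2I(\omega\le2/k)$, and $E_n[1/\omega]<\infty$ because $n>p+1$. The assertion follows from dominated and monotone convergence. ∎

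**Lemma 2.3.** *For $n>p+1$, $N>p+2$ and $\theta\in C$,*
$$\operatorname{div}_yg=-T_\theta(\psi)-\nu\|g\|^2-(N-1)\,y\cdot g,\tag{2.8}$$
$$E_n[\nu\|g\|^2+(\nu+n-1)\,y\cdot g+T_\theta(\psi)]=0.\tag{2.9}$$

**Proof.** Differentiating (1.3) gives
$$\mathrm d\delta=N\big\langle(z-g)\{z\cdot\mathrm dx+\tfrac12z'S^{-1}(\mathrm dS)S^{-1}z\}/D\big\rangle.\tag{2.10}$$
For $\mathrm dx=\mathrm dy$ and $\mathrm dS=-(\mathrm dy)y'-y(\mathrm dy)'$, the expression in braces is
$$(z\cdot\mathrm dy)(1-y\cdot z)=(z\cdot \mathrm dy)\,\ell_\theta.$$
Hence, by (2.1),
$$\operatorname{div}_y\delta=N\langle\ell_\theta\,(z-g)\cdot z/D\rangle=p(1-y\cdot g)-T_\delta(\ell_\theta).$$
Subtracting $p$ and using (2.3) with $v=\theta$ and $\delta-\theta=g+y$, we get (2.8).

By Lemma 2.1, $T_\theta(\psi)\ge0$. Since $\|g_\infty\|\le\|y\|$, (2.5) gives $G\le(1-\varepsilon)^{-2}/\omega$. Thus Lemma 2.2 applies to $h=g$ and yields (2.9). ∎

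## 3. Estimation under the Data-Based Loss

### 3.1. Minimaxity of the generalized Bayes estimators

**Theorem 3.1.** *Let $n=m+2j>p+1$ and $N=n+2\beta-p>p+2$. For $\theta\in C$, the generalized Bayes estimator $\delta_N$ against $\pi_\beta$ satisfies*
$$R_j(X)-R_j(\delta_N)=\frac{2}{N+n-p-2}\,E\Big[\Big(\frac{\det S}{\det\Sigma}\Big)^j\big\{(\beta-p)\|g\|^2+T_\theta(\psi)\big\}\Big].\tag{3.1}$$
*Consequently, the following hold relative to the $L_j$-loss.*

(a) *If $\beta\ge p$, then $\delta_N$ is minimax for every $C$, and it is strictly better than $X$ at each interior point $\theta$.*

(b) *If $\beta<p$ and $C$ is a cone, then $\delta_N$ is strictly worse than $X$ at the vertex and is not minimax.*

**Proof.** We have $\|\delta_N-\theta\|^2-\|X-\theta\|^2=\|g\|^2+2y\cdot g$. Eliminating $E_n[y\cdot g]$ by (2.9) gives
$$(\nu+n-1)E_n[\|g\|^2+2y\cdot g]=-E_n[(\nu-n+1)\|g\|^2+2T_\theta(\psi)].$$
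Since $\nu-n+1=2(\beta-p)$, (3.1) follows from (2.7).

Part (a) follows from Lemma 2.1(a), because $\psi>0$ on $C$. At the vertex of a cone, $T_\theta(\psi)=0$. Also $g\ne0$ on the event $X\notin C$, which has positive probability. This proves (b). ∎

**Example 3.1.** Let $C$ be the nonnegative orthant or the order cone $\{\theta_1\le\dots\le\theta_p\}$, with $p\ge2$. The independence Jeffreys prior has $\beta=(p+1)/2<p$, so its restriction to $C$ gives an estimator that is not minimax under $L_j$. The prior of Geisser and Cornfield (1963) has $\beta=p$. Its restriction gives a minimax estimator whose risk equals that of $X$ at the origin. For $p=1$ the two priors coincide with the one used by Kubokawa (2004). ∎

### 3.2. A class of minimax estimators

Let $C=\{\theta_1\ge0\}$. Every half-space reduces to this one by an affine transformation. With $e_1,\dots,e_p$ the coordinate vectors, put
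$$w=X_1/\sqrt{s_{11}},\qquad e=Se_1/\sqrt{s_{11}},$$
so that $\|e\|=1$. Integrating out the directions orthogonal to $e$ gives $\delta_N=X+\gamma_N(w)e$, where
$$\gamma_N(w)=\int_{-w}^\infty t(1+t^2)^{-(N-p+1)/2}\mathrm dt\Big/\int_{-w}^\infty(1+t^2)^{-(N-p+1)/2}\mathrm dt.\tag{3.2}$$
This function is positive and continuous, and it decreases strictly to $0$ as $w\to\infty$.

**Theorem 3.2.** *Let $C=\{\theta_1\ge0\}$ and $n=m+2j>p+1$. Suppose that*

(a) *$\phi$ is nondecreasing,*

(b) *$-\gamma_{n+p}(w)\le\phi(w)\le0$ for all $w$.*

*Then $X-\phi(w)e$ is minimax under the $L_j$-loss.*

**Proof.** Take $N=n+p$, $\gamma=\gamma_N(w)$ and $U=y\cdot e$. Since $e=(We_1-y_1y)/(W_{11}-y_1^2)^{1/2}$, we have $\operatorname{div}_ye=-pU$. Thus (2.8) becomes
$$e'\nabla_y\gamma=-T_\theta(\psi)-(n-1)\gamma(\gamma+U).$$
For $r>0$, let $h=(1-r/\gamma)_+e$. Then, almost everywhere,
$$\operatorname{div}_yh-(n-p-1)\,y\cdot h=-\{rT_\theta(\psi)/\gamma^2+(n-1)(r+U)\}I(\gamma>r).$$
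Lemma 2.2 therefore gives
$$E_n[(r+U)I(\gamma>r)]\le0\qquad\text{for all }r>0.\tag{3.3}$$

As in the integral expression of risk difference of Kubokawa (1994), write the difference of the squared errors as
$$\phi^2-2\phi U=2\int_0^\infty(r+U)I(-\phi>r)\,\mathrm dr.$$
By (a) and (b), the set $\{w:-\phi(w)>r\}$ is either empty or a left half-line whose endpoint $w_r$ satisfies $r^*:=\gamma_N(w_r)\ge r$. In the latter case, (3.3) gives
$$E_n[(r+U)I(-\phi>r)]\le E_n[(r^*+U)I(\gamma>r^*)]\le0.$$
Fubini's theorem applies since $|\phi|\le\|g\|$, and (2.7) completes the proof. ∎

For $p=j=1$, the function $-\gamma_{m+3}$ is the function $\phi^m$ of Kubokawa (2004), and we recover his Theorem 3.2.

**Remark 3.1.** The risk comparisons in this section use only the conditional law of $y$ given $W$. Suppose that $S=VV'$, where the $p\times(m+1)$ matrix $(X-\theta,V)$ has rank $p$ almost surely and its law is invariant under right multiplication by orthogonal matrices. Given $W$, the vector $W^{-1/2}y$ is then distributed as $p$ coordinates of a uniform unit vector in $\mathbb R^{m+1}$, exactly as in the normal case.

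Hence (3.1) and the comparisons with $X$ in Theorems 3.1 and 3.2 hold for every such law with $E[(\det W)^j]<\infty$. For $p=j=1$, this removes the conditions on the density imposed by Jafari Jozani, Marchand and Strawderman (2012) in the case of squared error.

## 4. Estimation under the Mahalanobis Loss

Let $a=m-p-1$. For an estimator $\delta$, write $b=\delta-\theta$, let $\partial\delta[H]$ be its derivative with respect to $S$ in the symmetric direction $H$, and put
$$\Lambda=\sum_{i=1}^p\partial\delta_i[e_ib'+be_i'].$$
Suppose that $a>0$, that $\delta$ is locally Lipschitz, and that $\|b\|^2+|\Lambda|\le c(1+\|y\|^2)$. The Stein–Haff identity (Haff (1979)), applied to $bb'$, then reads
$$R(\delta)=E[a\|b\|^2+2\Lambda].\tag{4.1}$$
In particular, $R(X)=aE\|y\|^2=p$.

To see that these conditions suffice, integrate by parts against the Wishart density after inserting the factor $\chi(t\{\operatorname{tr}S+\operatorname{tr}S^{-1}\})$. Here $\chi$ is smooth and nonincreasing, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. The extra term is bounded by a constant times $\|b\|^2I(\operatorname{tr}S+\operatorname{tr}S^{-1}\ge1/t)$, whose expectation vanishes as $t\to0$. This argument is valid for real $m>p+1$.

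For the negative results we take $C=\{\theta_1\ge0\}$, $\theta=0$ and $\Sigma=I$. Write $s=s_{11}$. Both $\delta_N$ and $\delta_\infty$ have the form $X+q(X_1,s)Se_1/s$. Given $(X,s)$, each $s_{i1}$ with $i\ge2$ is $\mathcal N(0,s)$. Hence
$$R(\delta)-p=E[(X_1+q)^2]-1+(p-1)E[q^2/s].\tag{4.2}$$

### 4.1. Minimaxity of the maximum likelihood estimator

**Theorem 4.1.** *If $m\ge p+1$, then $\delta_\infty$ is minimax under the $L$-loss for every $C$. If $m\ge p+2$, then*
$$R(\delta_\infty)\le p-(m-p-1)E\|g_\infty\|^2<p.\tag{4.3}$$
*If $m=p\ge2$ and $C$ is a half-space, then $\delta_\infty$ is not minimax.*

**Proof.** First let $m>p+1$ be real. The point $\delta_\infty\in C$ is characterized by the condition that $-S^{-1}g_\infty$ lies in the normal cone of $C$ at $\delta_\infty$. Therefore
$$\delta_\infty(x-HS^{-1}g_\infty,\,S+H)=\delta_\infty(x,S).$$
Since projections are nonexpansive, this shows that $\delta_\infty$ is locally Lipschitz in $(x,S)$. It also shows that $\partial\delta_\infty[H]=AHS^{-1}g_\infty$ almost everywhere, where $A$ is the Jacobian matrix of $\delta_\infty$ in $x$. Thus
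$$\Lambda=(\operatorname{tr}A)\,b\cdot g_\infty+g_\infty\cdot Ab.$$

The function $\tilde x\mapsto g_\infty\cdot\delta_\infty(\tilde x,S)$ is minimized at $\tilde x=x$, so the last term vanishes. Projections are monotone and nonexpansive, so $0\le\operatorname{tr}A\le p$. Since $\theta\in C$, we have $b\cdot g_\infty\le0$. It follows that
$$-p\|y\|^2\le\Lambda\le0,\qquad \|b\|^2\le\|y\|^2-\|g_\infty\|^2,$$
and (4.1) gives (4.3).

The Wishart density is continuous in $m$, and $\delta_\infty$ does not involve $m$. Letting $m\downarrow p+1$ and using Fatou's lemma, we get $R(\delta_\infty)\le p$ for $m=p+1$.

Finally, take $q=(-X_1)_+$ in (4.2). This gives $R(\delta_\infty)-p=\{(p-1)E[1/s]-1\}/2$, which is positive or infinite when $m=p\ge2$. ∎

### 4.2. Minimaxity of the posterior means

We first derive an unbiased estimator of the risk. Put $J=T_\delta(\psi)$, which is nonnegative by Lemma 2.1.

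**Lemma 4.1.** *For $m\ge p+2$, $N>p+2$ and $\theta\in C$,*
$$R(\delta_N)-p=E[(m+p-1)\|g\|^2-2J].\tag{4.4}$$

**Proof.** By (2.10) and (2.1),
$$\Lambda=N\langle(b\cdot z)\,(z-g)\cdot z/D\rangle=p\,b\cdot g-T_\delta(b\cdot z).$$
The first expression gives $|\Lambda|\le N\|b\|\langle D\rangle^{1/2}$, so (4.1) applies by (2.5). Since $b\cdot z=\psi-\ell_\theta$, (2.3) gives
$$\Lambda=(N-1)\,b\cdot g+T_\theta(\psi)-J.$$
Substituting $b=y+g$ in (4.1), we obtain
$$R(\delta_N)-p=E[(a+2N-2)\|g\|^2+2(\nu+m-1)\,y\cdot g+2T_\theta(\psi)-2J].$$
Subtracting twice the expectation of (2.9), with $n=m$, yields (4.4). ∎

**Theorem 4.2.** *Assume that $m\ge2p+1$ and*
$$N\ge\max\Big\{m+21p+4,\ \frac{p(m-p)}{m-2p}\Big\}.\tag{4.5}$$
*Then $R(\delta_N)<p$ for every $C$, $\theta\in C$ and $\Sigma$, so that $\delta_N$ is minimax under the $L$-loss.*

*On the other hand, for any $m\ge p$, if $p+2<N<m+p+2$ and $C$ is a half-space, then $\delta_N$ is not minimax.*

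**Proof.** We apply (2.9) with the exponent $N+2$ and compare the result with $J$. A bar marks quantities computed with $N+2$ in place of $N$.

Let $\kappa=\langle1/D\rangle$, so that $\kappa\langle D\rangle\ge1$. Let $K=\bar T_{\bar\delta}(D)$. Since $\bar\delta$ is an interior point, Lemma 2.1 gives $0<K\le p\bar G$. The barred mean of $F$ is $\langle F/D\rangle/\kappa$. Hence (2.1) and (2.2) give, for $v\in C$,
$$\frac{T_v(1)}\kappa=\bar T_v(D)=N\bar\psi(v)-\frac{N-p}\kappa=K+N\bar g\cdot(v-\bar\delta).\tag{4.6}$$

We first bound $E\|\bar g\|^2$. Let $\lambda=1+(m-p)/N$. The barred version of (2.9) with $n=m$ gives
$$(m-1)E\|\bar g\|^2=E[\lambda N\bar g\cdot(\bar\delta-\theta)+\bar T_\theta(\bar\psi)].$$
The second bound in (4.5) is equivalent to $\lambda(1-p/N)\ge1$. So the barred version of (2.4) gives $\bar\psi\le\lambda D$ on $C$, and hence $\bar T_\theta(\bar\psi)\le\lambda\bar T_\theta(D)$. By (4.6),
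$$(m-1)E\|\bar g\|^2\le\lambda E[K].\tag{4.7}$$

We next bound $J$ from below. For $v\in C$, (2.2), (2.4) and (4.6) imply
$$\psi(v)=(1-\varepsilon)\langle D\rangle+\frac{T_v(D)}{N-2}\ge(1-\varepsilon)^2\langle D\rangle\Big\{1+\frac{T_v(1)}{N-2}\Big\}\ge(1-\varepsilon)^2\bar\psi(v).$$
Put $\tau=g\cdot(g-\bar g)$. Since $\bar\psi=\ell_{\bar\delta}$, Lemma 2.1 and (4.6) give
$$\frac J{(1-\varepsilon)^2}\ge T_\delta(\bar\psi)=T_{\bar\delta}(\psi)+\nu\tau\ge(1-\varepsilon)\langle D\rangle T_{\bar\delta}(1)+\nu\tau\ge(1-\varepsilon)K+\nu\tau.\tag{4.8}$$

To control negative values of $\tau$, let $f(u)=K/N+\bar g\cdot(u-\bar\delta)$. By (4.6), $f\ge0$ on $C$, and $\langle f/D\rangle=\kappa K/N$. From (2.4),
$$K/N+\bar g\cdot(g-\bar g)=\langle f\rangle\ge(1-\varepsilon)^2\langle D\rangle\langle f/D\rangle\ge(1-\varepsilon)^2K/N.$$
Thus $\tau\ge\bar g\cdot(g-\bar g)\ge-2\varepsilon K/N$, and so $\nu\tau\ge\nu\tau_+-2\varepsilon K$. Under (4.5), we have $\varepsilon<1/21$ and $(1-\varepsilon)^2\nu\ge\nu-2p\ge m+p-1$. Therefore (4.8) gives
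$$J\ge(1-5\varepsilon)K+(m+p-1)\tau_+.\tag{4.9}$$

Since $\|g\|^2\le\|\bar g\|^2+2\tau_+$, combining (4.4), (4.7) and (4.9) yields
$$R(\delta_N)-p\le\Big\{\frac{m+p-1}{m-1}\lambda-2(1-5\varepsilon)\Big\}E[K].$$
The factor in braces is negative if
$$N-2\ge\frac{(m+p-1)(m-p)+10p(m-1)}{m-p-1}.$$
For $m\ge2p+1$, the right side is at most $(m+p-1)+3+20p$. Hence (4.5) suffices.

For the last assertion, use (4.2). By (3.2), $X_1+q$ is the univariate estimator (1.3) with exponent $N-p+1<m+3$. Theorem 3.1(b), in dimension one with $j=1$, gives $E[(X_1+q)^2]>1$. ∎

In terms of the prior, the posterior mean under $\pi_\beta$ is minimax for every $C$ if $m\ge3p$ and $\beta\ge11p+2$, while $\beta\ge p+1$ is necessary. The sufficient bound thus has the right order in $p$.

### 4.3. The exact range of the degrees of freedom

**Theorem 4.3.** *Let $p\ge2$ and consider the $L$-loss.*

(a) *If $m\ge p+2$, there is a finite $N_0$, depending only on $m$ and $p$, such that $R(\delta_N)<p$ for all $N\ge N_0$, all $C$, all $\theta\in C$ and all $\Sigma$.*

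(b) *If $m\le p+1$ and $C$ is a half-space, then no $\delta_N$ with $p+2<N<\infty$ is minimax.*

We need a lower bound for $J$ that is uniform in $C$. Its proof uses the following inequality of Brascamp and Lieb (1976). If a random vector $\zeta$ has a density equal to a log-concave function times the standard normal density, then $\operatorname{Var}(v'\zeta)\le v'v$ for every $v$.

**Lemma 4.2.** *There are $c_0>0$ and $N_1$, depending only on $p$, such that $J\ge c_0$ whenever $N\ge N_1$ and $0<\|g_\infty\|\le1$.*

**Proof.** By affine invariance, take $S=I$. If the assertion fails, there is a sequence of triples $(N,C,x)$ with $0<\|g_\infty\|\le1$, $N\to\infty$ and $J\to0$. Put
$$r=u-\delta_\infty,\qquad M=\langle\|z-g\|^2\rangle=\langle D\rangle-G.$$
By (2.5), $G$ is bounded and $M\le\langle\|r\|^2\rangle=O(1/N)$. From (2.1), $\langle\psi\rangle=G$ and the Cauchy–Schwarz inequality,
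$$J=(p-N)G+N\langle\psi^2/D\rangle\ge(p-N)G+NG^2/\langle D\rangle\ge pG-NM.\tag{4.10}$$
We shall show that $NM\le(p-1)G+o(1)$. Since $G\ge1$, this contradicts $J\to0$.

Choose the first coordinate axis along $g_\infty$, so that $r_1\ge0$ on $C$. By (2.2) and (4.10),
$$T_\delta(D)=pG-(N-2-p)M\le J+(p+2)M\to0.$$
Also
$$0\le T_{\delta_\infty}(D)=T_\delta(D)-(N-2)\,g\cdot\langle r\rangle,\qquad g\cdot\langle r\rangle\ge\|\langle r\rangle\|^2.$$
Hence $\langle r_1\rangle=o(N^{-1/2})$. Next,
$$0\le T_{\delta_\infty}(D\|r\|^2)=\big\langle\|r\|^2\{(p+2)D-(N-2)\,r\cdot z\}\big\rangle.$$
Since $D\le2+2\,r\cdot z$ and $r\cdot z\ge\|r\|^2$, this gives $\langle\|r\|^4\rangle=O(N^{-2})$. By Hölder's inequality,
$$\langle(z_1-g_1)^2\rangle\le\langle r_1^2\rangle\le\langle r_1\rangle^{2/3}\langle r_1^4\rangle^{1/3}=o(1/N).$$

For the other coordinates, let $(\xi_0,\xi)$ have density proportional to
$$\xi_0^{N-p-3}\exp\{-(\xi_0^2+\xi'\xi)/2\}$$
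on the convex cone $\{\xi_0(1,z):\xi_0>0,\ z\in C-x\}$. A change of variables gives $E[\xi_0^2F(z)]=(N-2)\langle F\rangle/\langle D\rangle$. It also shows that $\mu_i=E[\xi_i]/E[\xi_0]$ is the $i$th coordinate of $\delta_{N-1}-x$. For $i\ge2$, (2.5) gives $\mu_i\to0$. By the Brascamp–Lieb inequality,
$$\langle(z_i-g_i)^2\rangle\le\langle(z_i-\mu_i)^2\rangle=\frac{\langle D\rangle}{N-2}\operatorname{Var}(\xi_i-\mu_i\xi_0)\le\frac{\langle D\rangle(1+\mu_i^2)}{N-2}=\frac{G+o(1)}N .$$
Summing over the coordinates gives $NM\le(p-1)G+o(1)$, as required. ∎

**Proof of Theorem 4.3.** (a) By affine invariance, take $\theta=0$ and $\Sigma=I$. Let $\rho$ be the Euclidean distance from $0$ to $\partial C$, and let $\alpha=P(X\notin C)>0$.

We first treat large $\rho$, and assume $\rho^2\ge16p$. On $[\rho,\infty)$, the density of $(X'X)^{1/2}$ has logarithmic derivative at most $-\rho/2$. Given the direction of $X$ and the event $X\notin C$, the radial overshoot beyond $\partial C$ is therefore stochastically smaller than an exponential variable with mean $2/\rho$. Hence the Euclidean distance $d(X,C)$ satisfies $E[d(X,C)^2]\le8\alpha/\rho^2$.

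Since $\|g_\infty\|^2\le d(X,C)^2\operatorname{tr}S^{-1}$ and $E[\operatorname{tr}S^{-1}]=p/a\le p$, we obtain
$$E\|g_\infty\|^2\le8p\alpha/\rho^2,\qquad P(0<\|g_\infty\|\le1)\ge\alpha/2.$$
For $x\in C$, (2.4) and (2.3) with $v=x$ give
$$J\ge(1-\varepsilon)T_\delta(1)\ge(1-\varepsilon)\nu\|g\|^2.$$
So the integrand in (4.4) is nonpositive on $\{X\in C\}$ once $2(1-\varepsilon)\nu\ge m+p-1$. For $x\notin C$ and $\varepsilon\le1/6$, (2.5) gives $\|g\|^2\le3\|g_\infty\|^2+3\varepsilon$. With Lemma 4.2, we conclude that for large $N$,
$$R(\delta_N)-p\le\alpha\{(m+p-1)(24p/\rho^2+3\varepsilon)-c_0\}.$$
This is negative for $\rho\ge\rho_0$ and $N\ge N_2$, where $\rho_0$ and $N_2$ depend only on $(m,p)$.

We next treat $\rho<\rho_0$. Then $C\subset\{u:v'u\le\rho_0\}$ for some $v$ with $v'v=1$, so that
$$\|g_\infty\|^2\ge(v'X-\rho_0)_+^2/v'Sv.$$
By (4.3), $R(\delta_\infty)\le p-c_1$, where $c_1>0$ depends only on $(m,p)$. By (2.5),
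$$E[(\delta_N-\delta_\infty)'(\delta_N-\delta_\infty)]\le\varepsilon(1-\varepsilon)^{-2}E[\operatorname{tr}S\,(1+\operatorname{tr}S^{-1})].$$
The last expectation is finite for $m\ge p+2$, so the bound tends to zero uniformly in $C$. Minkowski's inequality now gives $R(\delta_N)<p$ for all $N\ge N_3(m,p)$. This proves (a).

(b) In (4.2) we have $q=\sqrt s\,\gamma_N(X_1/\sqrt s)>0$ and $X_1+q>0$. If $m=2$, then $q\ge(-X_1)_+$ and $E[1/s]=\infty$ make the risk infinite. Let $m\ge3$.

The function $q$ is nondecreasing in $s$. For $X_1\ge0$, this holds because $\gamma_N$ is positive and decreasing. For $X_1<0$, $q$ is the mean of the density proportional to $(s+t^2)^{-(N-p+1)/2}$ on $t\ge-X_1>0$, and this family has increasing likelihood ratio in $s$.

Chebyshev's covariance inequality, applied for fixed $X_1$, therefore gives
$$E[(X_1+q)^2]\ge(m-2)E[(X_1+q)^2/s].$$
Since $p-1\ge m-2$ and $1=(m-2)E[X_1^2/s]$, (4.2) yields
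$$R(\delta_N)-p\ge(m-2)E\Big[\frac{(X_1+q)^2+q^2-X_1^2}s\Big]=2(m-2)E\Big[\frac{q(X_1+q)}s\Big]>0.$$
This proves (b). ∎
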